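\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mpc}{\textsf{MPC}\xspace}
\newcommand{\lcl}{\textsf{LCL}\xspace}
\newcommand{\local}{\textsf{LOCAL}\xspace}
\newcommand{\pram}{\textsf{PRAM}\xspace}
\newcommand{\fA}{\mathcal A}
\newcommand{\fE}{\mathcal E}
\newcommand{\fF}{\mathcal F}
\newcommand{\rake}{\operatorname{rake}}
\newcommand{\ID}{\operatorname{ID}}

\begin{document}

\begin{center}
{\LARGE\bf Short Proofs for Solving \lcl Problems on Trees\\[1mm] in Massively Parallel Computation}

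\vspace{6mm}
Claude. Autonomous unpublished manuscript

\vspace{8mm}
\begin{minipage}{13.3cm}
\begin{center}{\bf Abstract}\end{center}
Brandt, Latypov and Uitto proved two theorems about locally checkable labeling (\lcl) problems on constant-degree trees in the low-space Massively Parallel Computation (\mpc) model. Every solvable problem can be solved in $O(\log n)$ rounds (high-complexity regime), and every problem of deterministic \local complexity $n^{o(1)}$ can be solved in $O(\log\log n)$ rounds (mid-complexity regime). We give short proofs of both, with the same guarantees: the algorithms are deterministic and component-stable, and they use $O(n^\delta)$ words of local memory, for any fixed $\delta\in(0,1)$, and linear global memory.

\medskip
For the high-complexity regime, we write down three systems of equations and evaluate each by the same substitution rule, which goes back to Miller and Reif and is analyzed in one paragraph. For the mid-complexity regime, we replace the machinery of Chang and Pettie by one lemma about sets of labels, which we prove directly. We quote only constant-round sorting, Linial's coloring algorithm and the usual node-edge form of an \lcl problem.
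\end{minipage}
\end{center}

\section{Introduction}

The Massively Parallel Computation (\mpc) model~\cite{KSV10} describes computations on inputs that are far too large for one machine. Many of the graph problems studied in it, including coloring and maximal independent set, have solutions that can be verified by looking at small neighborhoods. On graphs of constant degree, such problems are called \emph{locally checkable labeling} (\lcl) problems~\cite{NS95}.

Brandt, Latypov and Uitto~\cite{BLU21} showed that on trees this whole family admits fast \mpc algorithms, even with linear global memory. The purpose of this paper is to prove their result in a much simpler way.

\subsection{The \mpc Model}

The input is an unrooted forest with $n$ nodes, $m$ edges and constant maximum degree. Nodes have distinct IDs from a range of size $\operatorname{poly}(n)$, and a word has $O(\log n)$ bits. We disregard isolated nodes, so $m=\Theta(n)$. For a fixed $\delta\in(0,1)$ there are $\Theta(n^{1-\delta})$ machines, each with $O(n^\delta)$ words of \emph{local memory}. This is the \emph{low-space} model, with $O(m)$ words of \emph{global memory}. In a round, every machine computes on its own data, and sends and receives $O(n^\delta)$ words. Each node starts on some machine together with its incident edges, and that machine must learn the node's output.

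An algorithm is \emph{component-stable} if the output of a node depends only on its own component, including IDs and inputs, and on global parameters such as $n$~\cite{GKU19,CDP21}.

\subsection{The Complexity Landscape of \local}

In a deterministic $T$-round algorithm of the \local model~\cite{Lin92}, each node computes its output from $n$ and its radius-$T$ neighborhood. Chang and Pettie~\cite{CP19} showed that an \lcl problem on trees with complexity $n^{o(1)}$ has complexity $O(\log n)$, and that there are problems of complexity $\Theta(n^{1/k})$ for every positive integer $k$. The two bounds below are exponential speedups for the problems of complexity $\Theta(n^{1/k})$ and $\Theta(\log n)$, respectively.

\subsection{Our Contributions}

We give new proofs of the two statements that form the main result of~\cite{BLU21}. Both algorithms are deterministic and component-stable, work on forests, and run in the low-space model with $O(m)$ words of global memory.

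\fbox{\begin{minipage}{0.97\textwidth}
\textbf{High-complexity regime.} For every \lcl problem on constant-degree trees, a solution can be found in $O(\log n)$ rounds whenever one exists. (Theorem~\ref{thm:high})
\end{minipage}}

\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Mid-complexity regime.} If a deterministic $n^{o(1)}$-round \local algorithm solves the problem on all trees of the given maximum degree, then $O(\log\log n)$ rounds suffice. (Theorem~\ref{thm:mid})
\end{minipage}}

We do not revisit the side results of~\cite{BLU21}, namely rooting trees of unbounded degree, and the $O(\log\log^* n)$ regime and conditional lower bounds that it takes from other work.

\paragraph{Earlier Proofs.}
For the high-complexity regime, \cite{BLU21} roots the tree by pipelined path exponentiation and shrinks it by a logarithmic factor using maximal independent sets. It then runs a pointer process, analyzed with a potential function, and finally unwinds the stored pointers. In the extended paper~\cite{BBF+22} this takes a section and two appendices, more than 25 pages in all. Balliu et al.~\cite{BLM+23} later proved the stronger bound $O(\log D)$ for diameter $D$, through an involved balanced exponentiation procedure. The dynamic programming framework of Gupta et al.~\cite{GLM+23} relies on their subroutines.

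The $O(\log n)$ bound can also be assembled from classical \pram algorithms. One builds an Euler tour~\cite{TV85}, ranks it, contracts the tree on a schedule derived from the ranks~\cite{ADKP89}, undoes the contraction, and simulates all of this in \mpc. Our proof, in Sections~\ref{sec:rooting} and~\ref{sec:high}, has no tour, no schedule, no independent sets, no preliminary shrinking and no history to unwind.

For the mid-complexity regime, \cite{BLU21,BBF+22} simulate the algorithm of Chang and Pettie and refer to the tree surgery of~\cite{CP19} for its correctness. Our proof includes this part. The simulation is also simpler: decomposition and label sets come from one loop, and the labels are then chosen exactly as in the high-complexity regime.

\subsection{Key Techniques and Roadmap}

In Section~\ref{sec:rooting} we evaluate systems of equations by repeatedly substituting those that have at most one argument. This rule and its analysis are essentially the rake and compress of Miller and Reif~\cite{MR85} in pointer-jumping form. As in Rytter's pebble game (see~\cite{GR88}), it can run on many overlapping formulas at once. Our observation is that this one rule does all the work in the high-complexity regime. With a variable for each direction of each edge, as in belief propagation~\cite{Pea88}, it roots the tree. In Section~\ref{sec:high}, a second system computes the feasible labels and a third chooses among them. Equations are overwritten in place, so the memory is linear throughout.

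In Section~\ref{sec:rc} we cut long paths so that the tree falls into rooted pieces of depth $O(\log n)$. This is a variant of the decomposition in~\cite{CP19}. As in~\cite{BLU21}, we speed it up by graph exponentiation~\cite{LW10} as memory becomes free. Grunau et al.~\cite{GLMPU23} also make every node depend on only one short chain, for the purpose of $3$-coloring.

In Section~\ref{sec:mid} we show that the labels of the cut edges can be fixed in advance. The ideas of pumping a path, committing to a label in its middle and iterating until a finite family stabilizes are due to Chang and Pettie~\cite{CP19}. Working with sets of labels follows~\cite{BCM+21}. What shortens the argument is to define the family by the outputs that small trees can \emph{force} on the \local algorithm. Partially labeled trees and their equivalence classes are then not needed.

\subsection{Further Related Work}

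For regular trees without inputs, the $\ell$-full sets of Brandt et al.~\cite{BCG+22} are a finite certificate for $O(\log n)$ complexity, similar in purpose to our Lemma~\ref{lem:safe}. Schmid~\cite{Sch26} extends the polynomial gaps on trees to a class of problems with unbounded degrees. D'Amore and Lievonen~\cite{DL26} extend the gap above $\log n$ to quantum algorithms, using~\cite{CP19} as a black box. The \local landscape is sensitive to what the nodes know about $n$~\cite{BBK+26}. We allow the given \local algorithm to know $n$ exactly.

\section{Preliminaries}\label{sec:prelim}

Throughout, $G$ is the input forest, the constant $\Delta$ bounds its degrees, and $[N]=\{1,\dots,N\}$. All \mpc algorithms are deterministic and obey the memory bounds above. We use a standard consequence of sorting, recalled in Appendix~\ref{app:lookup}.

\begin{fact}[Lookups]\label{fact:lookup}
Suppose that the machines hold $O(n)$ records with distinct keys and $O(n)$ queries for keys, each of $O(1)$ words. All queries can be answered in $O(1)$ rounds, even if many ask for the same key. Prefix sums of $O(n)$ numbers also take $O(1)$ rounds.
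\end{fact}

\subsection{\lcl Definitions}

An edge consists of two \emph{half-edges}, one at each endpoint, which are \emph{opposite} to each other. The half-edges at a node are ordered (by neighbor ID if no order is given), and each has an input label from a finite set. The \emph{type} of a node is the sequence of these labels. In particular, it determines the degree.

\begin{definition}[\lcl problem]\label{def:lcl}
An \lcl problem $\Pi$ consists of a finite set $\Sigma$ of output labels, a symmetric relation $\fE\subseteq\Sigma^2$, and, for each type of degree $d\le\Delta$, a set of allowed \emph{configurations} in $\Sigma^d$. A \emph{solution} labels the half-edges so that every node has an allowed configuration and every edge has a pair from $\fE$.
\end{definition}

This is the usual node-edge form, also used in~\cite{BLU21}. On trees, a problem checkable within any constant radius is brought into this form by having each node output its labeled neighborhood of that radius. Solutions translate in both directions in $O(1)$ rounds~\cite[Claim~4.4 of the arXiv version]{BCM+21}.

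A \emph{list} is a subset of $\Sigma$. Our algorithms place lists on some half-edges, and a labeling \emph{respects} a list if the label of that half-edge belongs to it. A configuration of $v$ is \emph{admissible} if it is allowed and respects the lists at $v$. If every half-edge of $v$ except $h$ has a list, we put
\[
\rake(v,h)=\{\,b\in\Sigma : \text{some admissible configuration of $v$ has a label $a$ at $h$ with } (a,b)\in\fE\,\}.
\]
This list depends only on $h$ and on the type and lists of $v$. The following is immediate.

\begin{observation}\label{obs:rake}
If a solution respects the lists at $v$, then its label opposite to $h$ lies in $\rake(v,h)$.
\end{observation}

\section{Rooting a Tree}\label{sec:rooting}

In this section we introduce our main tool and use it to prove the following lemma.

\begin{lemma}\label{lem:root}
In a constant-degree forest, every tree can be rooted at its node of largest ID in $O(\log n)$ rounds.
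\end{lemma}

\subsection{Substitution}

A \emph{system} has $O(n)$ variables, and for each variable $x$ one equation $x=f(y_1,\dots,y_d)$, whose \emph{arguments} $y_i$ are variables, possibly repeated. Here $0\le d\le\Delta$, and $d=0$ means that the right-hand side is a constant. We use two kinds of systems. In the first, the values come from a set of constant size and each $f$ is given by a table. In the second, the values are IDs and each $f$ is the maximum of its arguments and a constant. In both, an equation takes $O(1)$ words.

The \emph{unfolding} of $x$ is the rooted tree with root $x$ whose subtrees below the root are the unfoldings of $y_1,\dots,y_d$. If all unfoldings are finite, the system determines the value of every variable. Unfoldings appear only in the analysis.

\begin{lemma}[Substitution]\label{lem:subst}
If every unfolding has at most $s$ nodes, where $s\ge2$, then the values of all variables can be computed in $O(\log s)$ rounds.
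\end{lemma}

\begin{proof}
In one step, rewrite all equations simultaneously by the following rule.
\begin{quote}
\emph{Replace each argument whose own equation has at most one argument by the right-hand side of that equation.}
\end{quote}
This preserves the values and the kind of the system, and no equation gets more arguments than it had. So each step is a batch of $O(n)$ lookups and takes $O(1)$ rounds.

Consider an unfolding with $t$ edges. The step changes it as follows, from the top down. The root is kept. A child of a kept node is dropped if it has at most one child, and is kept otherwise. The child of a dropped node, if any, is kept and takes its place. At most $t/2$ nodes have two or more children, so at least $t/2$ of the $t$ non-root nodes have at most one child. Each of these is dropped or is the only child of a dropped node. Hence at least $t/4$ nodes are dropped, and at most $3t/4$ edges remain.

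After $O(\log s)$ steps, every right-hand side is therefore a constant. A prefix sum detects when this has happened.
\end{proof}

\subsection{Tree Rooting Algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
For every ordered pair $(u,v)$ of adjacent nodes, take the equation
\begin{equation}\label{eq:root}
M_{uv}=\max\bigl(\{\ID(u)\}\cup\{M_{zu} : z\neq v \text{ is a neighbor of } u\}\bigr).
\end{equation}
The unfolding of $M_{uv}$ is a copy of the component of $u$ after removal of the edge $\{u,v\}$, and its value is the largest ID in that component. Lemma~\ref{lem:subst} computes all values in $O(\log n)$ rounds. Make $v$ the parent of $u$ if $M_{uv}<M_{vu}$. Then every edge points towards the largest ID of its tree.
\end{proof}

\section{The High-Complexity Regime}\label{sec:high}

Two more applications of Lemma~\ref{lem:subst} give the first theorem.

\begin{theorem}\label{thm:high}
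Let $\Pi$ be an \lcl problem on constant-degree trees. There is a deterministic, component-stable, low-space \mpc algorithm with $O(m)$ words of global memory that finds a solution in $O(\log n)$ rounds on every forest that has one.
\end{theorem}

\subsection{The Algorithm}\label{sec:highalg}

\begin{enumerate}
\item \textbf{Root.} Apply Lemma~\ref{lem:root}. For a non-root node $v$, let $p(v)$ be its parent and $h_v$ its half-edge towards $p(v)$.

\item \textbf{Compute lists.} For every non-root node $v$, place on the half-edge opposite to $h_v$ the list
\begin{equation}\label{eq:list}
L_v=\rake(v,h_v).
\end{equation}
The right-hand side is a function of the lists $L_u$ of the children $u$ of $v$.

\item \textbf{Choose labels.} Every node $v$ outputs a configuration $x_v$. For a root, $x_v$ is the lexicographically first admissible configuration. For any other node,
\begin{equation}\label{eq:label}
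x_v=\text{the first admissible configuration of $v$ that is compatible with $x_{p(v)}$},
\end{equation}
where compatible means that the edge $\{v,p(v)\}$ gets a pair from $\fE$. If there is no such configuration, $x_v$ takes a fixed default value.
\end{enumerate}

\paragraph{Correctness.}
Fix any solution. By Observation~\ref{obs:rake} and induction from the leaves, it respects all lists. So every root has an admissible configuration. Now go down from the roots. If $x_{p(v)}$ is admissible, its label opposite to $h_v$ lies in $\rake(v,h_v)$, and hence the configuration required in~\eqref{eq:label} exists. Thus every $x_v$ is admissible and compatible with $x_{p(v)}$, and the output is a solution. The value of $x_v$ is defined from the tree of $v$ alone, so the algorithm is component-stable.

\paragraph{Runtime and Memory.}
Both \eqref{eq:list} and \eqref{eq:label} are systems with values in a set of constant size. The unfolding of $L_v$ is the subtree of $v$, and the unfolding of $x_v$ is the path from $v$ to its root. Each has at most $n$ nodes, so Lemma~\ref{lem:subst} evaluates both systems in $O(\log n)$ rounds within the memory bounds. This proves Theorem~\ref{thm:high}. \qed

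An instance without a solution is recognized after Step~2, because some root has no admissible configuration.

\section{Rake-and-Cut Decomposition}\label{sec:rc}

On rooted trees of depth $O(\log n)$, Step~3 above takes only $O(\log\log n)$ rounds. In this section we split $G$ into such trees.

Fix a constant $\ell\ge1$. We maintain a forest $H$, initially $G$. To \emph{rake} a leaf of $H$ is to make its neighbor its parent and to delete the edge between them. An edge $e$ of $H$ is \emph{ready} in two cases, and it is then \emph{processed} as follows.
\begin{itemize}
\item \textsf{Rake.} An endpoint of $e$ is a leaf of $H$. Rake it. If both endpoints are leaves, rake the one with the smaller ID.
\item \textsf{Cut.} The edge $e$ is the middle edge of a path of $2\ell$ nodes that all have degree $2$ in $H$. Declare $e$ \emph{cut} and delete it. Then rake the $\ell$ nodes of each half of the path, from $e$ outwards.
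\end{itemize}
Once $H$ has no edges, every edge of $G$ is cut or joins a child to its parent. The nodes that were never raked are the \emph{roots}.

\begin{lemma}\label{lem:rc}
There is an order of processing ready edges that deletes all edges of $H$, produces rooted trees of depth $O(\log n)$, and can be executed by a component-stable algorithm in $O(\log\log n)$ rounds. This remains true if each node carries $O(1)$ words of data, and each operation updates the data at the endpoints of the edges it deletes by a fixed function of the data at these nodes.
\end{lemma}

\subsection{Decomposition in \local}

The \emph{zone} of an edge $e$ is the set of nodes within distance $\ell$ in $G$ of an endpoint of $e$. Testing and processing $e$ involves only its zone. Color the edges once, with $O(1)$ colors, so that distinct edges with intersecting zones have different colors. This is a coloring of a constant-degree conflict graph. Linial's algorithm~\cite{Lin92} finds it in $O(\log^*n)$ rounds, in which neighbors exchange only their current colors. A \emph{sweep} goes through the colors in order and, for each color, processes all ready edges of that color at once.

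\paragraph{Progress.}
We claim that a sweep deletes a constant fraction of the edges of $H$. Let $\lambda$ be the number of edges incident to leaves, all of which are ready. Partition the edges into maximal paths whose inner nodes have degree $2$. A tree with $j\ge2$ leaves has at most $2j-3$ such paths, so $H$ has at most $2\lambda$. On each path, all edges other than the first $\ell$ and the last $\ell$ are ready. Hence at most $4\ell\lambda$ edges are not ready, and at least a $1/(4\ell+1)$ fraction are ready.

If $e$ is ready at the start of the sweep, then the sweep deletes an edge incident to its zone, since otherwise $e$ would still be ready at its turn and would itself be deleted. An edge is incident to $O(1)$ zones, so the claim follows. An \emph{iteration} consists of a constant number of sweeps, enough to halve the number of edges. After $i$ iterations, at most $n/2^i$ edges remain.

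\paragraph{Depth.}
A node can be raked only after its children. Since the zones of one color are disjoint, the turn of one color rakes at most $\ell$ nodes of any path of parent pointers. There are $O(\log n)$ turns, so the depth is $O(\log n)$.

\subsection{Decomposition in \mpc}

The \emph{state} of a node consists of its data and the color and status of its edges. A node is \emph{active} if it has an edge in $H$. The state of an inactive node is final. The effect of one turn on a node is determined by the states within distance $2\ell+1$ in $H$, and $H$ only shrinks. So there is a constant $c$ such that the state of a node after $r$ further iterations is determined by its \emph{$r$-view}: its radius-$cr$ ball in the current $H$, with all states. An $r$-view has at most $B^r$ nodes, where $B=(\Delta+1)^c$. Fix an integer $K$ with $2^{\delta K}\ge B^2$.

Every node first gathers its $1$-view. Then we run the following phase for $r=1,2,4,\dots$
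\begin{enumerate}
\item Repeat $K$ times: every active node computes its state after $r$ further iterations, and then looks up the new states of the nodes in its $r$-view. This yields its new $r$-view, whose nodes all lie in the old one. Nodes that have become inactive return their states to their original machines.
\item Stop if $H$ has no edges. Otherwise, number the active nodes by a prefix sum and spread them, with their views, evenly over the machines. Every active node looks up the $r$-views of all nodes in its $r$-view, entry by entry, and so obtains its $2r$-view.
\end{enumerate}

\paragraph{Correctness and Runtime.}
The algorithm reproduces the \local process exactly, and in that process different trees do not interact. A phase takes $O(1)$ rounds and performs $Kr$ iterations, so there are $O(\log\log n)$ phases.

\paragraph{Memory.}
The $1$-views have constant size. If Step~2 does not stop, then $H$ has between $1$ and $n/2^{Kr}$ edges. In this step and in Step~1 of the next phase, each active node needs $O(B^{2r})$ words. This fits on a machine because $B^{2r}\le2^{\delta Kr}\le n^\delta$. There are at most $2n/2^{Kr}$ active nodes and $B^{2r}\le 2^{Kr}$, so the total is $O(n)$, and the even distribution puts $O(n^\delta)$ words on each machine. This proves Lemma~\ref{lem:rc}. \qed

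\section{The Mid-Complexity Regime}\label{sec:mid}

\begin{theorem}\label{thm:mid}
Let $\Pi$ be an \lcl problem that a deterministic $n^{o(1)}$-round \local algorithm solves on all input-labeled trees of maximum degree at most $\Delta$, a constant. There is a deterministic, component-stable, low-space \mpc algorithm with $O(m)$ words of global memory that solves $\Pi$ on forests of such trees in $O(\log\log n)$ rounds.
\end{theorem}

It remains to choose labels for the cut edges. We first describe the two halves of a cut path. An \emph{arm} $P$ is a sequence $v_1,\dots,v_q$ of typed nodes. Each has an \emph{entry} half-edge, a different \emph{exit} half-edge, and lists on all its other half-edges. The exit of $v_i$ is opposite to the entry of $v_{i+1}$. For $a\in\Sigma$, place the list $\{a\}$ on the entry of $v_1$. Then, for $i=1,\dots,q$, apply $\rake$ to $v_i$ and its exit, and place the result on the next entry. We write $P(a)$ for the last result.

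We regard $P$ as the relation $\{(a,b):b\in P(a)\}$. Since $\rake$ distributes over unions in the entry list, concatenating arms composes their relations. Let $\ell=2^{|\Sigma|^2}$, the number of relations on $\Sigma$.

\begin{lemma}\label{lem:safe}
Under the assumption of Theorem~\ref{thm:mid}, there is a family of lists, called \emph{safe}, with the following properties.
\begin{enumerate}[label=\textup{(S\arabic*)}]
\item If all half-edges of a node $v$ except $h$ have safe lists, then $\rake(v,h)$ is safe.
\item If all half-edges of a node have safe lists, then it has an admissible configuration.
\item If $P$ and $Q$ are arms of $\ell$ nodes whose lists are safe, then there is a pair $(a,b)\in\fE$ such that $P(a)$ and $Q(b)$ are safe.
\end{enumerate}
\end{lemma}

\begin{proof}
For every $N$ there is a \local algorithm $\fA$ of radius $T=N^{o(1)}$ that is correct on all trees with distinct IDs from $[N]$, including those with fewer than $N$ nodes. Indeed, let the given algorithm for exactly $N$ nodes have radius $t$, and put $T=2t+3$. On trees of diameter at most $2t+2$, find a solution by brute force. On all other trees, run the given algorithm. It is correct at each node $v$ and its edges, because the tree can be padded to $N$ nodes at a leaf at distance at least $t+2$ from $v$, which neither $v$ nor its neighbors see.

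Let $\kappa=2^{|\Sigma|}$ and $N=w^{2\kappa+2}$. Then $T=w^{o(1)}$, so we can fix an integer $w$ with
\[
w\ge2|\Sigma|^2\qquad\text{and}\qquad w\ge(\Delta+1)(2T+2\ell+2).
\]

\emph{The family.}
A \emph{branch} is a tree of typed nodes with distinct IDs from $[N]$ in which exactly one half-edge is left unconnected. It \emph{forces} a list $S$ if, whenever we join it to the unconnected half-edge $h$ of another branch with disjoint IDs, $\fA$ labels $h$ with an element of $S$. Let $\fF_k$ be the family of lists $S$ such that
\begin{quote}
for every set $X$ of at most $N/w^k$ IDs, some branch with at most $w^k$ nodes and no ID in $X$ forces $S$.
\end{quote}
We have $\fF_0\subseteq\fF_1\subseteq\cdots$, and there are only $\kappa$ lists. So $\fF_k=\fF_{k+1}$ for some $k\le\kappa$. Call the members of this family safe, and put $s=w^k$. Note that $ws\le N/(2s)$.

All three properties come from one construction. Take a set $X$ of at most $N/(2s)$ IDs and a path of at most $w/(\Delta+1)$ typed nodes, some of whose unconnected half-edges have safe lists. To \emph{realize} the path outside $X$, give its nodes distinct IDs not in $X$. Then attach to each half-edge with a list, in turn, a branch of at most $s$ nodes that forces the list and avoids $X$ and all IDs used so far. At most $ws$ nodes are created in total. So we never have to avoid more than $N/(2s)+ws\le N/s$ IDs, and the branches exist by the definition of $\fF_k$. However the result is completed to a tree with distinct IDs from $[N]$, the output of $\fA$ respects the lists on the path.

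\emph{Proof of (S1).}
Given a set $X$ of at most $N/(ws)$ IDs, realize the single node $v$ outside $X$. This gives a branch of at most $ws$ nodes, which forces $\rake(v,h)$ by Observation~\ref{obs:rake}. Hence $\rake(v,h)\in\fF_{k+1}$.

\emph{Proof of (S2).}
Realize the node outside $\emptyset$ and run $\fA$ on the resulting tree.

\emph{Proof of (S3).}
Two of the $\ell+1$ prefixes of $P$, counting the empty one, have the same relation. Repeating the segment between them does not change the relation of $P$. The same holds for $Q$, so we may assume that both arms have between $T+1$ and $T+\ell$ nodes.

Suppose that (S3) fails. Then for every $(a,b)\in\fE$ there is a set $X_{ab}$ of at most $N/(ws)$ IDs witnessing that $P(a)$ or $Q(b)$ is not in $\fF_{k+1}$. The union $X$ of these sets has size at most $N/(2s)$. Join the first entries of $P$ and $Q$ by an edge $e$, and attach a leaf to the last exit of each arm. This path has at most $2T+2\ell+2$ nodes. Realize it outside $X$, and let $(a,b)\in\fE$ be the output of $\fA$ on $e$, with $a$ on the side of $P$.

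Remove the leaf at the end of $P$. What remains is a branch of at most $ws$ nodes that avoids $X_{ab}$. Whatever is attached in place of the leaf is at distance more than $T$ from both endpoints of $e$. So $\fA$ still outputs $a$ on the first entry of $P$, and it respects the lists of $P$. By Observation~\ref{obs:rake}, applied along $P$, the branch forces $P(a)$. Removing the other leaf instead gives such a branch that forces $Q(b)$. This contradicts the choice of $X_{ab}$.
\end{proof}

Properties (S1)--(S3) are finitely many conditions that mention only $\Pi$. So a family satisfying them can be found by exhaustive search, once and independently of the input.

\subsection{The Algorithm}

\begin{enumerate}
\item \textbf{Decompose and compute lists.} Run the decomposition of Lemma~\ref{lem:rc}, with types and lists as the data. Whenever a node $v$ is raked, place $\rake(v,h_v)$ opposite to its half-edge $h_v$ towards its parent. Whenever an edge $e$ is cut, view the halves of its path as arms $P$ and $Q$ with entries towards $e$. Before raking them, place the lists $\{a\}$ and $\{b\}$ on the respective half-edges of $e$, for the first pair $(a,b)$ given by (S3).
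\item \textbf{Choose labels.} Run Step~3 of Section~\ref{sec:highalg} on the resulting rooted trees.
\end{enumerate}

\paragraph{Correctness.}
Between operations, every node that has not been raked has safe lists on the half-edges of its deleted edges, and no other lists. This holds initially. A \textsf{Rake} preserves it by (S1). In a \textsf{Cut}, it ensures that (S3) applies. All nodes of the two arms are then raked, and the two neighbors of the path receive the safe lists $P(a)$ and $Q(b)$.

At the end, every root has an admissible configuration by (S2). The lists of a node do not change after it is raked. So, as in Section~\ref{sec:highalg}, every node outputs an admissible configuration that is compatible with that of its parent. Every remaining edge is cut, and its singleton lists give it a pair from $\fE$. The output is therefore a solution. Both steps are component-stable.

\paragraph{Runtime and Memory.}
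Step~1 takes $O(\log\log n)$ rounds by Lemma~\ref{lem:rc}. In Step~2, every unfolding is a path to a root and has $O(\log n)$ nodes, so Lemma~\ref{lem:subst} needs $O(\log\log n)$ rounds. Both lemmas obey the memory bounds. This proves Theorem~\ref{thm:mid}. \qed

\appendix
\section{Lookups}\label{app:lookup}

We recall the standard proof of Fact~\ref{fact:lookup}; compare~\cite{GSZ11,GGJ20}. Goodrich~\cite{Goo99} showed that $n$ items, spread over machines that hold $\Theta(q)$ items each, can be sorted deterministically in $O(\log n/\log(q+1))$ rounds, with $O(q)$ memory and communication per machine and round. For $q=n^\delta$ this is $O(1)$ rounds. Machines with fewer items add dummy items.

For prefix sums, make the machines the leaves of an $\lceil n^\delta\rceil$-ary tree of constant depth, in which each inner node is hosted by its leftmost leaf. Send the totals of subtrees up. Then send down to each subtree the total of everything to its left. This works for any associative operation on values of $O(1)$ words.

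For lookups, tag each query with its machine of origin. Sort records and queries together by key, placing a record before the queries with the same key. A prefix computation with the operation ``keep the latest record'' gives every query the last record that precedes it. If the keys agree, this record is the answer, and otherwise the key is absent. Finally, return the answers. Each machine receives as many answers as it posed queries.

\end{document}
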